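# Decentralized Decision Problems with Many Decision Makers: A Fourth-Root Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the static team decision problem with a fixed number $N$ of decision makers, finite observation and decision sets, and a nonnegative reward given as a table with $S$ entries. For every fixed $N$ and $\epsilon>0$, we give a deterministic polynomial-time algorithm whose policy is within a factor $O(S^{1/4+\epsilon})$ of optimal. In the previous guarantees known to us, the exponent tends to $1/2$ as $N$ grows. A second algorithm achieves $O(m^{(3N-2)/12+\epsilon})$, where $m$ is the largest number of observation–decision pairs of any decision maker. We also construct instances on which the Lasserre relaxations, up to a level that is a small power of $m$, overestimate the optimum by $m^{(N-1)/4-\epsilon}$. Hence no guarantee measured against these relaxations can replace the fourth root of $S$ by a smaller power for all $N$.

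## 1 Introduction

In a team decision problem, each of several decision makers sees one observation and chooses one decision. Their common reward depends on all observations and decisions. Finding an optimal policy is NP-hard even for two decision makers [15]. Cogill and Lall [6] showed that for two decision makers, a linear programming relaxation followed by person-by-person improvement loses at most a factor equal to the size of the smaller decision set. They pointed out that the problems of practical interest usually have many decision makers.

With many decision makers, the question is how much is lost for each one. Suppose that each has $n$ observations and $q$ decisions. Choosing a decision maker's decisions at random loses a factor $q$. Attending to only one of its observations loses a factor $n$. We show that, up to an arbitrarily small power of $nq$, the loss per decision maker can be reduced to

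$$\rho=\exp\left(\frac{\ln n\,\ln q}{\ln n+\ln q}\right).$$

This number is smaller than both $n$ and $q$, and never exceeds $(nq)^{1/4}$. When $n=q$ it is $\sqrt q$. The result needs no assumption on the distribution of the observations or on the reward, beyond nonnegativity.

Our results concern a fixed number $N\ge2$ of decision makers and an explicit reward table with $S$ entries.

- Theorem 1 gives a polynomial-time algorithm which loses $O(\rho^NS^\epsilon)$, and hence $O(S^{1/4+\epsilon})$. The decision makers may have sets of different sizes.
- Theorem 2 gives a polynomial-time algorithm which loses $O((nq)^{(N-1)/4+1/12+\epsilon})$.
- Theorem 3 shows that, for $n=q$, the Lasserre relaxations up to level $n^\delta$ can overestimate the optimum by $(nq)^{(N-1)/4-\epsilon}$, for some $\delta=\delta(N,\epsilon)>0$.

The exponents in the last two results differ by $1/12$ for every $N$. Theorem 3 is a limitation of a class of relaxations, and is not a hardness result. The degrees of our running times depend on $N$ and $\epsilon$ and are very large.

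## 2 Previous work

The team decision problem is a weighted, $N$-partite constraint satisfaction problem of arity $N$. When $q$ is small, semidefinite programming gives good guarantees [9, 11, 13]. For fixed $N$, these improve on a loss of order $q^{N-1}$ by at most a logarithmic factor.

Improvements by a power are known for $N=2$. With $m=nq$, Charikar, Hajiaghayi and Karloff [2] obtained a factor $O(m^{1/3})$. Better factors are known for dense instances [12]. Chlamtáč, Manurangsi, Moshkovitz and Vijayaraghavan [5] identified $m^{1/4}$ as the *log-density threshold* of the two-person problem, and attained it in a semi-random model.

For $N\ge3$, one can eliminate $N-2$ decision makers at a cost of $\min(n,q)\le m^{1/2}$ each and then apply [2]. Up to logarithmic factors this gives $m^{(3N-4)/6}$. We know of no earlier worst-case bound with a smaller exponent. Theorem 2 lowers this exponent for every $N\ge3$, and recovers the exponent $1/3$ for $N=2$.

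The closely related densest $k$-subhypergraph problem has been in a similar position. Its log-density exponent for edges of size $N$ is $(N-1)/4$, and matching Sherali–Adams gaps are known [4]. For $N=2$ this exponent is attained by Bhaskara et al. [1]. For $N=3$ the best exponent we know of is about $0.698$ [3]. Our results give $7/12$.

Several ingredients below come from earlier work. Enumerating sets built from a bounded number of guessed vertices, sorting vertices by degree, and comparing densities on a logarithmic scale are ideas of [1]. Assembling a solution from small dense pieces is standard [1, 7]. Restricting a set until no test set captures too much of it is familiar from spreadness arguments such as [17]. Theorem 3 uses the method of Grigoriev and Schoenebeck [8, 14], which was applied to larger alphabets in [16]. The new ingredient is the nested sequence of Lemma 4, together with the averaging argument that turns it into a guarantee.

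## 3 Motivating example

Consider $N$ sensors which share a channel. Each sensor takes one of $n$ readings and sends one of $q$ signals. The team is rewarded when the signals form an acceptable combination for the readings.

Suppose that the problem has the following regular form, for some $\theta\in(0,1)$ with $\theta N$ an integer. The possible vectors of readings are equally likely, and they form a code in which any $\theta N$ readings are arbitrary and determine the rest. For each such vector, the acceptable signals also form a code in which any $\theta N$ signals are arbitrary and determine the rest. Suppose that some policy always succeeds.

Random signals succeed with probability $q^{-(1-\theta)N}$. A policy designed for a single vector of readings succeeds with probability at least $n^{-\theta N}$. The better of the two therefore loses at most

$$\min(n^{\theta},q^{1-\theta})^N\le\rho^N .$$

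The bound is largest when $n^\theta=q^{1-\theta}$.

A general problem has no single parameter $\theta$. Some sensors may be strongly correlated and others nearly independent. Restricting the signals of one sensor may reveal a little about each of the others, and we do not know which readings contribute to the optimum. The proof below deals with this by letting $\theta$ increase from $0$ to $1$. At each value it restricts the problem further, and it then averages the guarantees of the restricted problems.

## 4 Main results

### 4.1 Formulation and complexity

We consider the following problem. As in [6], the probabilities of the observations are absorbed into the reward.

TEAM DECISION PROBLEM: *The data are finite sets $Y_i$ and $U_i$ with at least two elements each, for $i=1,\dots,N$, and a table of nonnegative rational numbers $c(y,u)$, indexed by $y\in\prod_iY_i$ and $u\in\prod_iU_i$. Choose rules $\gamma_i:Y_i\to U_i$ to maximize*

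$$J(\gamma)=\sum_y c\big(y,\gamma_1(y_1),\dots,\gamma_N(y_N)\big).$$

Let $J^*$ be the optimal value. All logarithms below have base two. Put

$$V_i=Y_i\times U_i,\qquad S=\prod_i|V_i|,\qquad m=\max_i|V_i|,\qquad L=1+\log S .$$

Throughout, $N$ and $\epsilon$ are fixed, and implied constants may depend on both.

**Reduction to rewards in $\{0,1\}$.** Let $c_{\max}$ be the largest entry, so that $J^*\ge c_{\max}$. The entries not exceeding $c_{\max}/(2S)$ contribute at most $J^*/2$ in total. The others fall into at most $L+1$ classes, within each of which the entries differ by at most a factor of two. One class contributes at least $J^*/(2L+2)$ to the optimal policy. We solve the problem for the indicator of each class and keep the best policy. This costs a factor $O(L)$, which the guarantees below absorb.

We may therefore assume that $c$ is the indicator of a nonempty set $E\subseteq\prod_iV_i$. We call the elements of $E$ *edges*.

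A *box* is a product $B=\prod_iB_i$ with $B_i\subseteq V_i$, and $e(B)=|E\cap B|$ is its number of edges. The graph of a policy is a box with one pair for each observation. The value of the policy is the number of edges in that box. A *partial policy* has at most one pair for each observation, and its value is defined in the same way.

For $A\subseteq V_i$, the *list* of an observation $y_i$ is $\{u_i:(y_i,u_i)\in A\}$. Let $n(A)$ be the number of nonempty lists, and let $q(A)$ be the size of the largest list.

**Lemma 1.** *Given a box $B$ and integers $1\le r_i\le n(B_i)$, one can find in polynomial time a partial policy which uses $r_i$ observations of decision maker $i$ and has value at least*

$$e(B)\prod_i\frac{r_i}{n(B_i)\,q(B_i)} .$$

**Proof:** Independently for each $i$, choose uniformly $r_i$ of the nonempty lists, and a uniform decision from each chosen list. Every pair of $B_i$ is selected with probability at least $r_i/(n(B_i)q(B_i))$. The expected value therefore satisfies the bound.

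Now optimize person by person. With the other decision makers' selection probabilities fixed, the expected value is linear in the choice of decision maker $i$. It is maximized by taking the best decision in each list and keeping the $r_i$ best observations. One pass removes all randomness without decreasing the expected value. ■

### 4.2 A family of restricted problems

We use two ways of splitting a set.

The *layers* of $A\subseteq V_i$ are obtained by grouping its pairs according to the interval $[2^p,2^{p+1})$ that contains the size of their list.

The *degree* of $v\in B_i$ in a box $B$ is the number of edges of $B$ that contain $v$. The *degree classes* of $B$ on side $i$ are obtained by grouping the pairs of positive degree according to the interval $[2^p,2^{p+1})$ that contains their degree.

Each split has at most $L$ nonempty parts.

Let $\mathcal F_i^0$ consist of $V_i$ and all its one-element subsets. A box has *depth* $d$ if $B_i\in\mathcal F_i^d$ for all $i$. Obtain $\mathcal F_i^{d+1}$ from $\mathcal F_i^d$ by adding all nonempty layers of all sets $C\cap A$, where $A\in\mathcal F_i^d$ and $C$ is a degree class on side $i$ of a box of depth $d$.

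If each family has at most $F$ members at depth $d$, then each has at most $F+L^2F^{N+1}$ members at depth $d+1$. All boxes of any constant depth can thus be listed in polynomial time. Within each member $A$ of these families, the nonempty lists differ in size by at most a factor of two. Hence

$$n(A)\,q(A)\le2|A| . \tag{1}$$

Fix the parameters

$$M=\lceil2(N+1)^2/\epsilon\rceil,\qquad \theta_k=k/M,\qquad \beta=(\log S)/M^2 .$$

Define constants $D_M=0$ and $D_j=(M^2+1)(D_{j+1}+1)$ for $1\le j<M$.

**Algorithm 1.**

1. List all boxes of depth $D_1$.
2. Apply Lemma 1 to each box, with $r_i=n(B_i)$.
3. Take the best partial policy found, and complete it arbitrarily.

### 4.3 A nested sequence of restrictions

The constructions in this subsection belong to the analysis, and may depend on an optimal policy.

A *state* is a pair $\sigma=(B,T)$ of boxes with $T\subseteq B$, where $T$ is a partial policy and $e(T)\ge1$. Its depth is the depth of $B$. We write $(B',T')\subseteq(B,T)$ if $B'\subseteq B$ and $T'\subseteq T$. For $0\le\theta\le1$, define

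$$\Phi_\theta(B,T)=\log e(T)-\theta\log e(B).$$

Call a state *regular* if, for every $i$, the following two conditions hold.

- $T_i$ lies within one degree class of $B$.
- Every $A\subseteq T_i$ meets at least $e(T)|A|/(L|T_i|)$ edges of $T$.

**Lemma 2.** *Every state $(B,T)$ contains a regular state $(B,T')$ with $e(T')\ge e(T)/(2L^N)$.*

**Proof:** Choose one degree class of $B$ on each side, so that the part $T''$ of $T$ lying in these classes has $e(T'')\ge e(T)/L^N$. Among the nonempty boxes $T'\subseteq T''$, choose one which maximizes $e(T')/|T'|^{1/L}$. Since $|T''|^{1/L}\le2$, we have $e(T')\ge e(T'')/2$.

Suppose that we delete a fraction $x<1$ of $T_i'$. By maximality, the number of edges left is at most

$$e(T')(1-x)^{1/L}\le e(T')(1-x/L).$$

This gives the second condition. For $x=1$ that condition is immediate. ■

The next lemma says that if some available set contains an unusually large share of $T_i$, then the box can be made much smaller at almost no cost in $\Phi_\theta$.

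**Lemma 3.** *Let $\sigma=(B,T)$ be a regular state of depth $d$, and let $0<\theta\le1$. Suppose that $A\in\mathcal F_i^d$ is contained in $B_i$ and satisfies*

$$\frac{|T_i\cap A|}{|T_i|}>2^\beta\left(\frac{|A|}{|B_i|}\right)^{\theta}. \tag{2}$$

*Then there is a state $\sigma'=(B',T')\subseteq\sigma$ of depth $d+1$ with*

$$|B'|\le2^{-\beta}|B|,\qquad \Phi_\theta(\sigma')\ge\Phi_\theta(\sigma)-\log(2L^2).$$

**Proof:** Let $C$ be the degree class which contains $T_i$. We change only side $i$, and distinguish two cases.

If $|C|\le2^{-\beta}|B_i|$, replace $B_i$ by $C$. This leaves $T$ unchanged and does not increase $e(B)$, so $\Phi_\theta$ does not decrease.

Otherwise, replace $B_i$ by $C\cap A$ and $T_i$ by $T_i\cap A$. The left side of (2) is at most one, so $|A|\le2^{-\beta}|B_i|$. The degrees in $C$ differ by at most a factor of two. Therefore $e(B)$ is multiplied by at most

$$\frac{2|A|}{|C|}\le2^{1+\beta}\frac{|A|}{|B_i|}.$$

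By regularity and (2), $e(T)$ is multiplied by at least

$$\frac{2^\beta}{L}\left(\frac{|A|}{|B_i|}\right)^\theta .$$

The change in $\Phi_\theta$ is thus at least $\beta-\log L-\theta(1+\beta)\ge-\log(2L)$.

In either case, finish by restricting the new side to the layer which retains the most edges of the new $T$. This lowers $\Phi_\theta$ by at most $\log L$. The resulting side belongs to $\mathcal F_i^{d+1}$; in the first case we use $C=C\cap V_i$. ■

For a sequence of states $\sigma_k=(B^k,T^k)$, write

$$s_i^k=\log|B_i^k|,\qquad t_i^k=\log|T_i^k|,\qquad f^k=\log e(B^k),\qquad w^k=\log e(T^k).$$

Let $\eta=(M^2+1)\log(4L^{N+2})$, and note that $\eta=O(\log\log S)$.

**Lemma 4.** *Let $1\le j\le M$, and let $\sigma_{j-1}$ be a state of depth $d$. There are states $\sigma_{j-1}\supseteq\sigma_j\supseteq\dots\supseteq\sigma_M$ of depth $d+D_j$ such that $B^M$ is a single edge and*

$$\Phi_{\theta_k}(\sigma_k)\ge\Phi_{\theta_k}(\sigma_{k-1})-\eta\qquad\text{for } j\le k\le M, \tag{3}$$

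$$t_i^k-t_i^{k+1}\ge\theta_k\,(s_i^k-s_i^{k+1})-\beta\qquad\text{for } j\le k<M\text{ and all } i. \tag{4}$$

**Proof:** We use downward induction on $j$.

For $j=M$, let both boxes of $\sigma_M$ consist of one edge of $T^{M-1}$. Then $\Phi_1(\sigma_M)=0$, while $\Phi_1\le0$ for every state.

For $j<M$, begin with $\sigma=\sigma_{j-1}$ and repeat the following steps.

1. Make $\sigma$ regular by Lemma 2.
2. Put $\sigma_j=\sigma$, and use the induction hypothesis to obtain $\sigma_{j+1},\dots,\sigma_M$.
3. If (4) holds for $k=j$ and all $i$, stop.
4. Otherwise, take an $i$ for which it fails. Since $T_i^{j+1}\subseteq T_i^j\cap B_i^{j+1}$, the set $A=B_i^{j+1}$ satisfies (2) with $\theta=\theta_j$. Replace $\sigma$ by the state given by Lemma 3, and discard $\sigma_{j+1},\dots,\sigma_M$.

Each execution of step 4 divides the size of the box by at least $2^\beta=S^{1/M^2}$. There are therefore at most $M^2+1$ passes. Each pass lowers $\Phi_{\theta_j}$ by at most

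$$\log(2L^N)+\log(2L^2)=\log(4L^{N+2}),$$

and raises the depth by at most $D_{j+1}+1$. This proves (3) for $k=j$ and the bound on the depth. Step 3 ensures (4) for $k=j$. The remaining inequalities come from the last use of the induction hypothesis. ■

We record the consequences of Lemma 4 for $j=1$. Inequality (4) also holds for $k=0$, because $\theta_0=0$. All four quantities $s_i^M,t_i^M,f^M,w^M$ are zero.

Inequality (3) reads $w^{k-1}-w^k\le\theta_k(f^{k-1}-f^k)+\eta$. Summing by parts gives

$$w^0\le\frac1M\sum_{k=0}^{M-1}f^k+M\eta . \tag{5}$$

Put $\Delta_i^l=s_i^l-s_i^{l+1}$ for $0\le l<M$. These numbers are nonnegative and sum to $s_i^0$. Summing (4) over $l\ge k$ and over $l<k$ gives, respectively,

$$s_i^k-t_i^k\le z_i^k+M\beta,\qquad\text{where } z_i^k=\sum_{l=k}^{M-1}(1-\theta_l)\Delta_i^l, \tag{6}$$

$$t_i^0-t_i^k\ge\sum_{l<k}\theta_l\Delta_i^l-M\beta . \tag{7}$$

Finally, for any nonnegative numbers $x_l$, exchanging the order of summation gives

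$$\frac1M\sum_{k=0}^{M-1}\sum_{l=k}^{M-1}(1-\theta_l)x_l\le\sum_l\theta_l(1-\theta_l)x_l+\frac1M\sum_lx_l . \tag{8}$$

The fourth root arises from the bound $\theta(1-\theta)\le1/4$ in this last expression.

### 4.4 Guaranteed suboptimality bounds

Let $a_i=\log|Y_i|$ and $b_i=\log|U_i|$, and define

$$\rho_i=2^{a_ib_i/(a_i+b_i)} .$$

Then $\rho_i<\min(|Y_i|,|U_i|)$ and $\rho_i\le|V_i|^{1/4}$.

**Theorem 1.** *For fixed $N\ge2$ and $\epsilon>0$, Algorithm 1, preceded by the reduction of Section 4.1, runs in polynomial time and returns a policy $\gamma$ with*

$$J^*\le O\Big(S^\epsilon\prod_{i=1}^N\rho_i\Big)J(\gamma)\le O(S^{1/4+\epsilon})\,J(\gamma).$$

**Proof:** Apply Lemma 4 with $B^0=\prod_iV_i$ and with $T^0$ the graph of an optimal policy. Then $w^0=\log J^*$, $t_i^0=a_i$ and $s_i^0=a_i+b_i$. Every $B^k$ is among the boxes listed by the algorithm. By Lemma 1, for every $k$,

$$\log J(\gamma)\ge f^k-\sum_i\log q(B_i^k). \tag{9}$$

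Since $T^k$ is a partial policy, $n(B_i^k)\ge|T_i^k|$. Thus (1), (6) and the bound $q(B_i^k)\le|U_i|$ give

$$\log q(B_i^k)\le\min(b_i,z_i^k)+M\beta+1 . \tag{10}$$

Fix $i$ and omit it from the notation. We claim that

$$\frac1M\sum_{k=0}^{M-1}\min(b,z^k)\le\frac{ab}{a+b}+\frac{a+b}{M}+M\beta . \tag{11}$$

Let $\tau=\min(a,b)/(a+b)\le1/2$. We will use

$$\tau^2(a+b)+(1-2\tau)\min(a,b)=\frac{ab}{a+b}.$$

First suppose that $a\le b$. By (7) with $k=M$, we have $\sum_l\theta_l\Delta^l\le a+M\beta$. Bound $\min(b,z^k)$ by $z^k$, and apply (8) with $x_l=\Delta^l$. The inequality $\theta(1-\theta)\le\tau^2+(1-2\tau)\theta$ then gives (11).

Next suppose that $a>b$. With $z^M=0$, the successive decrements of $\min(b,z^k)$ are nonnegative and no larger than those of $z^k$. We can therefore choose $0\le x_l\le\Delta^l$ such that

$$\sum_{l\ge k}(1-\theta_l)x_l=\min(b,z^k)\qquad\text{for all }k.$$

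In particular, $\sum_l(1-\theta_l)x_l\le b$. Now (8) and the inequality $\theta(1-\theta)\le\tau^2+(1-2\tau)(1-\theta)$ give (11).

Average (9) over $k=0,\dots,M-1$, and use (5), (10) and (11). Since $\sum_i(a_i+b_i)=\log S$ and $M\beta=(\log S)/M$, we obtain

$$\log J(\gamma)\ge\log J^*-\sum_i\log\rho_i-\frac{2N+1}{M}\log S-M\eta-N .$$

Here $(2N+1)/M\le\epsilon/2$ and $M\eta=O(\log\log S)$, which proves the theorem. ■

The constants in this proof are explicit. Multiplying $J(\gamma)$ by the resulting factor therefore gives a computable upper bound on $J^*$.

A small box determines the policy at only a few observations, and Algorithm 1 makes no use of the others. The next algorithm does, by combining partial policies on disjoint sets of observations.

**Algorithm 2.** For each vector $(d_1,\dots,d_N)$ of powers of two between $1$ and $S$, start with all observations unused and do the following.

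1. Restrict the problem to the unused observations. If no edge remains, complete the current policy arbitrarily and stop.
2. List the boxes of depth $D_1$ for the restricted problem. Apply Lemma 1 to each box and each admissible vector $(r_1,\dots,r_N)$. Give the resulting partial policy the *price* $\max_id_ir_i$.
3. Adopt a partial policy with the largest ratio of value to price. Mark its observations as used, and return to step 1.

Output the best policy obtained over all vectors $(d_1,\dots,d_N)$.

**Theorem 2.** *For fixed $N\ge2$ and $\epsilon>0$, Algorithm 2, preceded by the reduction of Section 4.1, runs in polynomial time and returns a policy $\gamma$ with*

$$J^*\le O\big(m^{(3N-2)/12+\epsilon}\big)\,J(\gamma).$$

**Proof:** Each iteration uses at least one new observation and examines polynomially many candidates, so the running time is polynomial.

Let $T^*$ be the graph of an optimal policy. Choose one degree class $T_i^\circ$ of $T^*$ on each side, so that $e(T^\circ)\ge J^*/L^N$. Consider the run in which, for each $i$, the degrees of this class lie in $[d_i,2d_i)$. Then $d_i|T_i^\circ|\le J^*$.

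Let $P$ be the total price of the partial policies adopted so far. At most $P/d_i$ observations of decision maker $i$ have been used. Hence at most $2NP$ edges of $T^\circ$ involve a used observation. Suppose that

$$P\le\frac{J^*}{4NL^N}. \tag{12}$$

Then the part $T^0$ of $T^\circ$ on unused observations has $e(T^0)\ge J^*/(2L^N)$. In particular, the run has not stopped.

Apply Lemma 4 to the restricted problem, starting from its full box and $T^0$. The original values of $S$, $L$ and $\beta$ remain valid, since the proofs use $S$ only as an upper bound on the size of a box.

Consider the candidate obtained from $B^k$ with $r_i=|T_i^k|$. Its price is at most $J^*\max_i|T_i^k|/|T_i^0|$. By Lemma 1 and (1), the logarithm of its ratio of value to price is at least

$$f^k-\sum_i(s_i^k-t_i^k)+\min_i(t_i^0-t_i^k)-\log J^*-N . \tag{13}$$

We average (13) over $k=0,\dots,M-1$. Put $\mu=\log m$. Since $\sum_l\Delta_i^l\le\mu$, we can define independent random variables $X_i$ by

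$$\mathbf{Prob}\{X_i=\theta_l\}=\Delta_i^l/\mu\qquad\text{for }1\le l<M,$$

with $X_i=0$ otherwise. By (6) and (8), the average of $s_i^k-t_i^k$ is at most

$$\mu\,\mathbf E[X_i(1-X_i)]+\mu/M+M\beta .$$

Let $X_-$ and $X_+$ be the smallest and largest of the $X_i$. By (7), for every $i$,

$$t_i^0-t_i^k\ge\mu\,\mathbf E\big[X_i\mathbf 1\{X_i<\theta_k\}\big]-M\beta\ge\mu\,\mathbf E\big[X_-\mathbf 1\{X_+<\theta_k\}\big]-M\beta .$$

The average over $k$ of $\mathbf 1\{X_+<\theta_k\}$ is $1-X_+-1/M$. So the average of the minimum in (13) is at least

$$\mu\,\mathbf E[X_-(1-X_+)]-\mu/M-M\beta .$$

For all values of the $X_i$,

$$\begin{aligned}\sum_iX_i(1-X_i)-X_-(1-X_+)&\le\frac{N-2}{4}+X_-(X_+-X_-)+X_+(1-X_+)\\&\le\frac{N-2}{4}+X_+-\frac34X_+^2\\&\le\frac{N-2}{4}+\frac13=\frac{3N-2}{12}.\end{aligned}$$

Since $\log S\le N\mu$, the error terms total at most

$$(N+1)(\mu/M+M\beta)\le(N+1)^2\mu/M\le\epsilon\mu/2 .$$

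Combining these estimates with (5) and $w^0\ge\log J^*-\log(2L^N)$, we find that (13) is at least

$$-\Big(\frac{3N-2}{12}+\frac\epsilon2\Big)\log m-O(\log\log S)$$

for some $k$. Every partial policy adopted while (12) holds has at least the corresponding ratio of value to price. These partial policies have total price greater than $J^*/(4NL^N)$. They use disjoint observations, so the value of the final policy is at least the sum of their values. The theorem follows. ■

A random partition, of the kind used for graphs in [2], transfers this bound to hypergraphs.

**Corollary 1.** *Fix $N\ge2$ and $\epsilon>0$. The problem of choosing $k$ of the $v$ vertices of an $N$-uniform hypergraph so as to span the most edges has a randomized polynomial-time approximation within $O(v^{(3N-2)/12+\epsilon})$.*

**Proof:** If $k<2N$, use enumeration. Otherwise let $g=\lfloor k/N\rfloor\ge2$. Place each vertex independently and uniformly in one of $Ng$ cells, indexed by a decision maker and one of $g$ observations. The decisions at an observation are the vertices in its cell, padded with dummies. The reward is one when the chosen vertices form an edge. With high probability, $m=O(v\log v)$. A policy selects at most $k$ vertices, and they span at least as many edges as its value.

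Take an edge spanned by an optimal set. Its vertices go to distinct decision makers, and share no cell with another vertex of the optimal set, with probability

$$N!\,N^{-N}(1-1/g)^{k-N}\ge N!\,(4N)^{-N}.$$

One policy collects all such edges. Their number is at most the optimum and has expectation at least a constant fraction of it. So with constant probability, $J^*$ is a constant fraction of the optimum. Apply Theorem 2 and repeat. ■

### 4.5 Limits of lifted relaxations

Cogill and Lall derive their relaxation by lifting a polynomial optimization problem in the indicators of the events $\gamma_i(y_i)=u_i$. We now show what higher lifts cannot achieve.

An *$\ell$-local function* is a real function of the policy which depends on its decisions at no more than $\ell$ observations. For $\ell\ge N$, the *level-$\ell$ relaxation* maximizes $\Lambda(J)$ over linear functionals $\Lambda$ on the span of the $2\ell$-local functions, subject to

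$$\Lambda(1)=1,\qquad \Lambda(h^2)\ge0\quad\text{for every $h$ in the span of the $\ell$-local functions.}$$

This is the Lasserre relaxation [10] of the problem. The values of $\Lambda$ on indicator functions give consistent distributions of the decisions at any $\ell$ observations. The relaxation is therefore at least as tight as the linear program of [6] and its extension to $N$ decision makers.

**Theorem 3.** *Fix $N\ge2$ and $0<\epsilon<1/2$, and let $\delta=\epsilon/(4N)$. For every sufficiently large power of two $n$, there is an instance with $|Y_i|=|U_i|=n$ whose level-$\lfloor n^\delta\rfloor$ relaxation has value at least*

$$\frac{n^{(N-1)/2-\epsilon}}{4N\log n}\,J^* .$$

**Proof:** Write $n=2^\kappa$, $\alpha=(N-1)/2-\epsilon$ and $r=\lfloor\alpha\kappa\rfloor$. Let $U_i=\mathbb F_2^\kappa$. Declare each observation vector $y$ *active*, independently, with probability $n^{-\alpha-2\epsilon}$. For each $y$, choose independent uniform matrices $G_{y,i}\in\mathbb F_2^{r\times\kappa}$ and a uniform vector $g_y\in\mathbb F_2^r$. Set $c(y,u)=1$ if $y$ is active and

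$$\sum_iG_{y,i}u_i=g_y,$$

and set $c(y,u)=0$ otherwise. The expected number of active vectors is $n^{1+\alpha}$. With probability tending to one, there are at least $n^{1+\alpha}/2$.

*The optimal value.* The value of a fixed policy is binomial with mean at most $2n$. By the Chernoff bound, it exceeds $2Nn\kappa$ with probability at most $2^{-2Nn\kappa}$. There are $2^{Nn\kappa}$ policies. So $J^*\le2Nn\kappa$ with probability tending to one.

*Combinations of equations.* A *combination* $\lambda$ assigns a vector $\lambda_y\in\mathbb F_2^r$ to each active $y$. Its size $|\lambda|$ is the number of nonzero $\lambda_y$. It defines the linear form

$$\chi_\lambda(\gamma)=\sum_y\sum_i\lambda_y^TG_{y,i}\gamma_i(y_i).$$

The *width* of a linear form is the number of observations on which it depends. Let $\nu_0=n^{\epsilon/(2N)}/(4N^2)$. We claim that, with probability tending to one,

$$1\le|\lambda|\le\nu_0\quad\Longrightarrow\quad\operatorname{width}(\chi_\lambda)>\epsilon|\lambda| . \tag{14}$$

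Consider $\nu$ observation vectors which involve $v\le N\nu$ observations in all. There are at most $(Nn)^vv^{N\nu}$ ways to choose them, and at most $n^{\alpha\nu}$ ways to choose their nonzero multipliers. They are all active with probability $n^{-(\alpha+2\epsilon)\nu}$.

The coefficients of $\chi_\lambda$ at the $v$ observations are independent and uniform in $\mathbb F_2^\kappa$, since they involve disjoint sets of matrices. The width is thus at most $\epsilon\nu$ with probability at most $2^vn^{-v+\epsilon\nu}$.

Multiplying these bounds and summing over $v$, we see that (14) fails at size $\nu\le\nu_0$ with probability at most

$$(4N^2\nu)^{N\nu}n^{-\epsilon\nu}\le n^{-\epsilon\nu/2}.$$

The sum over $\nu\ge1$ tends to zero. Fix an instance having all the properties established so far.

*The relaxed solution.* Let $\ell=\lfloor n^\delta\rfloor$. For large $n$ we have $\ell\ge N$ and $2\ell\le\epsilon\nu_0/3$. Call a linear form of width at most $2\ell$ *determined* if it equals $\chi_\lambda$ for some $\lambda$ with $|\lambda|\le\nu_0/3$. By (14), this $\lambda$ is unique.

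The characters $(-1)^\chi$ of width at most $2\ell$ form a basis for the span of the $2\ell$-local functions. Define

$$\Lambda\big((-1)^\chi\big)=\begin{cases}(-1)^{\sum_y\lambda_y^Tg_y}&\text{if }\chi=\chi_\lambda\text{ is determined,}\\0&\text{otherwise.}\end{cases}$$

Then $\Lambda(1)=1$.

For forms of width at most $\ell$, write $\chi\sim\chi'$ if $\chi+\chi'$ is determined. This relation is reflexive and symmetric. It is also transitive. Indeed, the sum of the two combinations involved has size at most $\nu_0$, and its form has width at most $2\ell$. By (14), its size is then at most $2\ell/\epsilon\le\nu_0/3$.

By uniqueness of the combinations, the corresponding signs multiply. The matrix with entries $\Lambda((-1)^{\chi+\chi'})$ is therefore block diagonal, with one block for each equivalence class. Each block is the outer product of a sign vector with itself. Hence $\Lambda(h^2)\ge0$ for every $h$ in the span of the $\ell$-local functions.

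Finally, the reward at an active $y$ is the average over $\lambda_y\in\mathbb F_2^r$ of

$$(-1)^{\lambda_y^T(\sum_iG_{y,i}\gamma_i(y_i)+g_y)},$$

and $\Lambda$ takes the value one on each of these terms. So $\Lambda(J)\ge n^{1+\alpha}/2$. Comparing this with the bound on $J^*$ completes the proof. ■

In these instances $m=n^2$ and $S=n^{2N}$. For large $n$, the gap is therefore at least

$$m^{(N-1)/4-\epsilon}\qquad\text{and at least}\qquad S^{1/4-1/(4N)-\epsilon}.$$

Consequently, a guarantee of the form $O(S^p)$ which holds for every fixed $N$, and which is measured against a constant level of these relaxations, must have $p\ge1/4$.

## 5 Numerical example

The table evaluates the exponent of $m$ in each bound, omitting $\epsilon$. It compares worst-case guarantees and does not report an experiment.

| $N$ | Elimination and [2] | Theorem 2 | Relaxation gap (Theorem 3) |
|---|---|---|---|
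| 2 | 0.333 | 0.333 | 0.250 |
| 3 | 0.833 | 0.583 | 0.500 |
| 4 | 1.333 | 0.833 | 0.750 |
| 6 | 2.333 | 1.333 | 1.250 |
| 10 | 4.333 | 2.333 | 2.250 |

The distance from the earlier exponent to the last column grows linearly with $N$. For Theorem 2 it stays at $1/12$.

Theorem 1 is the better bound when the team is large and the sets have unequal sizes. For example, suppose that each decision maker has $q^2$ observations and $q$ decisions. Elimination then loses $q$ for each additional decision maker, Theorem 2 loses $q^{3/4}$, and Theorem 1 loses $q^{2/3}$.

## 6 Conclusions

For a fixed number of decision makers and an explicit nonnegative reward table, a policy within $O(S^{1/4+\epsilon})$ of optimal can be computed in polynomial time. The exponent $1/4$ agrees with the gap of the Lasserre relaxations in the limit of many decision makers. The algorithms use only counting, intersection of sets and person-by-person optimization.

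Three questions remain open. For each fixed $N$, the exponents of Theorems 2 and 3 still differ by $1/12$; for $N=2$, closing this difference is the worst-case problem left by [5]. We have also not shown that a constant level of the relaxations attains our guarantees, since our algorithms do not round a relaxation. Finally, the depth $D_1$ is far too large for practical use. It would be useful to know whether the same guarantees can be obtained from a much smaller family of boxes.

## References

[1] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *Proceedings of STOC*, 2010.

[2] M. Charikar, M. Hajiaghayi, and H. Karloff. Improved approximation algorithms for label cover problems. *Algorithmica*, 61(1):190–206, 2011.

[3] E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, and G. Rabanca. The densest $k$-subhypergraph problem. *SIAM Journal on Discrete Mathematics*, 32(2), 2018.

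[4] E. Chlamtáč and P. Manurangsi. Sherali–Adams integrality gaps matching the log-density threshold. *Proceedings of APPROX*, 2018.

[5] E. Chlamtáč, P. Manurangsi, D. Moshkovitz, and A. Vijayaraghavan. Approximation algorithms for label cover and the log-density threshold. *Proceedings of SODA*, 2017.

[6] R. Cogill and S. Lall. Decentralized stochastic decision problems and polynomial optimization. *Proceedings of the American Control Conference*, 2005.

[7] U. Feige, G. Kortsarz, and D. Peleg. The dense $k$-subgraph problem. *Algorithmica*, 29(3):410–421, 2001.

[8] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[9] G. Kindler, A. Kolla, and L. Trevisan. Approximation of non-boolean 2CSP. *Proceedings of SODA*, 2016. arXiv:1504.00681.

[10] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

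[11] K. Makarychev and Y. Makarychev. Approximation algorithm for non-Boolean Max $k$-CSP. arXiv:1206.3603, 2012.

[12] P. Manurangsi and D. Moshkovitz. Approximating dense Max 2-CSPs. *Proceedings of APPROX*, 2015. arXiv:1507.08348.

[13] P. Manurangsi, P. Nakkiran, and L. Trevisan. Near-optimal UGC-hardness of approximating Max $k$-CSP$_R$. *Proceedings of APPROX*, 2016.

[14] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *Proceedings of FOCS*, 2008.

[15] J. Tsitsiklis and M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Transactions on Automatic Control*, 30(5):440–446, 1985.

[16] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. *Proceedings of STOC*, 2009.

[17] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815, 2021.
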